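# Constructing latent causes from information inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information inequalities serve to reject causal structures with hidden variables. They also apply to individual strings, with Kolmogorov complexity in place of entropy. We ask when they are then *sufficient*, so that hidden strings explaining the data must exist as soon as the inequalities hold. We prove sufficiency for every DAG without an *information fork*, a pair of confounded variables neither of which can recompute the parents of the other. For these DAGs we give the inequalities in closed form. Their largest violation equals, up to a logarithmic term, the least possible violation of the algorithmic Markov condition. The criterion is also necessary when no variable has two hidden parents, for common ancestor models, and when every hidden variable has a proxy. As applications, we show that known bounds on causal strength are attained, and we determine the marginal Shannon cone of every fork-free DAG.

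## I. Introduction

A causal hypothesis with hidden variables claims that something unobserved exists and accounts for the data. Chaves, Luft, Maciel, Gross, Janzing and Schölkopf [1] test such claims by linear inequalities between entropies. For the instrumental DAG $Z\to X\to Y$, with a hidden common cause of $X$ and $Y$, they obtain

$$I(XY:Z)\le H(X).\tag{1}$$

They point out that a distribution can satisfy (1) and still have no instrumental model. They also remark that their method carries over to individual strings, where the algorithmic Markov condition [2] replaces the statistical one.

Taken together, the two remarks raise a question. Suppose that a tuple of strings satisfies the information inequalities of a DAG. Do the hidden strings exist? We will see that the answer depends on how the knowledge of confounded variables is ordered.

Several earlier results bear on this question. Cuff and Zhao [4] showed that (1) describes the empirical statistics that a cascade of two block encoders can produce from an i.i.d. source. For strings, the instrumental case follows quickly from Muchnik's theorem on descriptions with two conditions [5], although we have not seen this consequence drawn. With a single confounder, our problem resembles source coding for several decoders with side information. Lossless rates are known there for degraded side information [7] and for two decoders with nested demands [8].

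On the causal side, Weilenmann and Colbeck [9] showed that every entropy vector obeying (1) is approximated by *some* instrumental model. We ask instead about *all* data with a given vector. Finkelstein et al. [10] read entropic inequalities off the graph, but their list is incomplete in general. They note that the elimination procedure of [1] becomes intractable beyond six or seven variables.

### A. Results

After setting up the framework in Sec. II, we prove in Sec. III that an explicit list of inequalities is necessary and sufficient for every fork-free DAG. The DAG may have any number of overlapping confounders, and nothing is assumed about how the data were produced. The hidden causes can be taken to be hashes of the observations.

Sec. IV gives three applications: instrumentality, causal strength, and marginal cones in closed form.

Sec. V contains the converse. Under a condition that holds in the three classes named in the abstract, a fork gives two tuples with the same complexities, one compatible with the DAG and the other far from compatible. No inequality between these complexities, linear or otherwise, separates them at logarithmic precision.

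## II. The information-theoretic description of individual observations

### A. Bayesian networks of strings

Fix a DAG $G$ with observed variables $V$ and hidden variables $E$. Hidden variables have no parents. For $v\in V$, write $\mathrm{pa}(v)=B_v\cup U_v$, where $B_v$ holds the observed parents and $U_v$ the hidden ones.

Let $K$ denote prefix complexity. Given strings indexed by the variables, let $h(A)$ be the complexity of the subtuple indexed by $A$. The restriction of $h$ to subsets of $V$ is the *profile* of the observations. As usual, $h(A|B)=h(AB)-h(B)$ and $I(A:B|C)=h(A|C)-h(A|BC)$, where juxtaposition denotes union.

Observed strings have length at most $N$. Hidden strings have length at most $N^c$, for any fixed $c\ge2$. Then $h(A|B)$ agrees with conditional complexity, and $h$ satisfies the polymatroidal axioms, up to $O(\log N)$ [17]. Constants may depend on $G$ and $c$.

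Throughout Secs. II–IV, $h$ may also be any polymatroid. **Relations involving $h$ are exact for polymatroids and hold up to $O(\log N)$ for strings.**

The *defect* of an assignment to all variables is

$$d=\sum_{e\in E}h(e)+\sum_{v\in V}h(v|\mathrm{pa}(v))-h(VE).\tag{2}$$

It is nonnegative, and it vanishes exactly when the Markov condition holds [2, 3]. For observations $x=(x_v)$, let $\delta_G(x)$ be the least defect over all hidden strings $u=(u_e)$. We call a family of tuples *compatible* with $G$ if $\delta_G(x)=O(\log N)$.

We assume that $U_v\ne\emptyset$ for all $v$, giving $v$ a private hidden parent $e$ if it has none. This does not change the least defect: $e$ can be left empty, and deleting it never hurts because $h(e)+h(v|B_ve)\ge h(v|B_v)+h(e|vB_v)$.

### B. Information forks

Say that $v\in V$ *knows* a variable $y$ if every directed path from a hidden variable to $y$ contains a parent of $v$. Paths of length zero count. Thus $v$ knows itself and its parents, and the only hidden variables it knows are those in $U_v$.

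Let $S_v$ be the set of observed variables that $v$ knows, and put $S_J=\bigcup_{w\in J}S_w$. If $y\in S_v\setminus B_v$, then $v$ knows all parents of $y$. Induction along the DAG therefore gives

$$h(y|\mathrm{pa}(y))=0\ \text{ for all }y\in V\quad\Longrightarrow\quad h(S_v|B_vU_v)=0.\tag{3}$$

Write $w\preceq v$ if $v$ knows every parent of $w$. In that case $v$ knows everything that $w$ knows, as one sees by cutting a path at a parent of $w$. Hence $\preceq$ is a preorder, and

$$w\preceq v\quad\Longrightarrow\quad U_w\subseteq U_v,\quad S_w\subseteq S_v.\tag{4}$$

**Definition 1.** An *information fork* is a pair of observed variables that share a hidden parent and are incomparable under $\preceq$.

The name, and the idea of ordering agents by what they know, come from the synthesis of distributed systems [11]. The instrumental and front-door DAGs are fork-free, as is every DAG without confounding. The Bell, Verma and triangle DAGs have forks.

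If $G$ is fork-free, break the ties of $\preceq$ by a fixed numbering of $V$, and call the resulting partial order $\le$. Incomparable variables have disjoint sets $U_v$. All variables above a given $w$ have the nonempty set $U_w$ among their parents, so they form a chain. The order is therefore a forest. In particular, if $v$ and $v'$ are incomparable, then no element of $T_v=\{w:w\le v\}$ is comparable to an element of $T_{v'}$.

### C. Hashes

**Lemma 2.** Given a set $S$ of variables and $r\ge0$, one can adjoin a variable $m$ such that

$$h(m|A)=\min\{r,\,h(S|A)\}\tag{5}$$

for every set $A$ of previously present variables. For strings, $r$ is an integer polynomial in $N$, and $m$ has length $r$.

We call $m$ a *hash of $S$ of size $r$*. Note that $h(m|S)=0$. For polymatroids, (5) defines the standard principal extension [12]. For strings, the lemma is a form of Muchnik's theorem [5, 6], and the supplemental material includes a proof.

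## III. Algorithm for constructing the hidden causes

Let $G$ be fork-free. For $Q\subseteq V$, define

$$\Phi_Q=\sum_{v\in Q}h\big(S_v\,\big|\,B_v\,S_{\{w\in Q\,:\,w<v\}}\big).$$

The inequalities of $G$ are

$$\Phi_Q\le h(V)\qquad\text{for all }Q\subseteq V.\tag{6}$$

Their largest violation is $\Delta_G=\max_Q\Phi_Q-h(V)$, which depends only on the profile.

**Theorem 3.** Let $G$ be fork-free. For every tuple $x$ of strings of length at most $N$,

$$\delta_G(x)=\Delta_G(x)+O(\log N).$$

This value is attained by hidden strings with $K(u|x)=O(\log N)$ and total length $K(x)+\Delta_G(x)+O(\log N)$. For every polymatroid on $V$, the least defect of an extension to $V\cup E$ is exactly $\Delta_G$.

The hidden causes are built as follows.

**Step 1.** *Compute the sizes.* Let $L_v=\max_{Q\subseteq T_v}\Phi_Q$. Put $r_v=L_v-\sum_wL_w$, where $w$ runs over the maximal elements of $T_v\setminus\{v\}$.

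**Step 2.** *Hash.* For each $v$ in turn, adjoin a hash $m_v$ of $S_v$ of size $r_v$.

**Step 3.** *Distribute.* Assign $m_v$ to any one hidden parent of $v$. Each hidden variable is the tuple of hashes assigned to it.

The function $\Phi$ is additive over mutually incomparable sets. Consequently

$$r_v\ge0,\qquad \sum_{w\in T_v}r_w=L_v,\qquad \sum_{v\in V}r_v=\max_Q\Phi_Q.\tag{7}$$

The proof of the theorem uses two lemmas.

**Lemma 4.** Suppose that hashes $m_w$ of sets $S_w\subseteq V$, of sizes $r_w$, are adjoined one after another. For every index set $T$ and every $A\subseteq V$,

$$h(m_T|A)=\min_{J\subseteq T}\Big[h(S_J|A)+\sum_{w\in T\setminus J}r_w\Big].$$

*Proof.* We use induction on $|T|$. Let $m_w$ be the last of these hashes to be adjoined, and put $T'=T\setminus\{w\}$. By (5) and the chain rule,

$$\begin{aligned}h(m_T|A)&=h(m_{T'}|A)+\min\{r_w,\ h(S_w|A\,m_{T'})\}\\&=\min\{r_w+h(m_{T'}|A),\ \ h(S_w|A)+h(m_{T'}|AS_w)\}.\end{aligned}$$

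Apply the induction hypothesis with the conditions $A$ and $AS_w$. ∎

**Lemma 5.** In any DAG, the hidden variables can be enlarged, without increasing the defect, so that $h(v|\mathrm{pa}(v))=0$ for all $v\in V$.

*Proof.* For each $v$ in turn, append to one hidden parent of $v$ a hash of $\{v\}$ of size $r=h(v|\mathrm{pa}(v))$. In (2), the term of that parent grows by at most $r$, and the term of $v$ falls from $r$ to $0$. No other term of the two sums grows, and $h(VE)$ is unchanged. ∎

*Proof of Theorem 3.* We first show that the construction has defect at most $\Delta_G$. We claim that

$$\sum_{w\in T_v\setminus J}r_w\ \ge\ h(S_v|B_vS_J)\qquad\text{for all }J\subseteq T_v.\tag{8}$$

If $v\in J$, the right side is zero. Otherwise, let $J'$ be the set of maximal elements of $J$. For each $w\in J'$, choose $Q_w\subseteq T_w$ attaining $L_w$, and put $Q=\{v\}\cup\bigcup_{w\in J'}Q_w$. By (4), $S_{Q\setminus\{v\}}\subseteq S_J$. Hence

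$$L_v\ge\Phi_Q\ge\sum_{w\in J'}L_w+h(S_v|B_vS_J)\ge\sum_{w\in J}r_w+h(S_v|B_vS_J),$$

which is (8) in view of (7).

Since $S_J\subseteq S_v$, we have $h(S_J|B_v)+h(S_v|B_vS_J)=h(S_v|B_v)$. Lemma 4 and (8) thus give $h(m_{T_v}|B_v)\ge h(S_v|B_v)$. As $h(m_{T_v}|S_v)=0$, it follows that

$$h(S_v|B_v\,m_{T_v})=0.$$

By (4), every hash in $m_{T_v}$ was assigned to a parent of $v$. So $h(v|\mathrm{pa}(v))=0$ for all $v$. Moreover, $h(VE)=h(V)$ and $\sum_eh(e)\le\sum_vr_v$. By (7), the defect is at most $\Delta_G$. The statements about $K(u|x)$ and the total length also follow.

We now show that every choice of hidden variables has defect $d\ge\Phi_Q-h(V)$ for every $Q$. By Lemma 5 and (3), we may assume that $h(S_v|B_vU_v)=0$ for all $v$. Put

$$\lambda_v=\sum_{e\in U_v}h(e)-h(U_v|S_v).$$

For $v\in Q$, let $J=J(v)$ be the set of maximal elements of $\{w\in Q:w<v\}$. The term of $v$ in $\Phi_Q$ is $h(S_v|B_vS_J)$. The sets $U_w$ with $w\in J$ are disjoint subsets of $U_v$. Writing $U_J$ for their union, we obtain

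$$h(S_v|B_vS_J)+h(U_v|S_v)=h(U_v|B_vS_J)\le\sum_{w\in J}h(U_w|S_w)+\sum_{e\in U_v\setminus U_J}h(e).$$

Equivalently,

$$h(S_v|B_vS_J)\le\lambda_v-\sum_{w\in J(v)}\lambda_w.$$

Let $M$ be the set of maximal elements of $Q$. Every other element of $Q$ lies in exactly one $J(v)$, because the order is a forest. The sum over $v\in Q$ therefore telescopes. Since the sets $U_v$ with $v\in M$ are disjoint, subadditivity gives

$$\Phi_Q\le\sum_{v\in M}\lambda_v\le\sum_{e\in E}h(e)-h(E|V)=d+h(V).\qquad∎$$

## IV. Applications

### A. Sufficient conditions for instrumentality

In the instrumental DAG, the only strict relation is $Y<X$. We have $S_Z=\{Z\}$, $S_Y=\{X,Y\}$ and $S_X=\{X,Y,Z\}$. Theorem 3 gives

$$\delta_G=\max\{0,\ I(XY:Z)-h(X)\}.\tag{9}$$

Three strings thus have an instrumental explanation if and only if they satisfy (1).

For example, take $N$ independent draws from a distribution on finite alphabets. Their profile is almost surely $N$ times the entropy vector, up to $o(N)$. If the distribution satisfies (1), the sample has an explanation of defect $o(N)$, even when the distribution has no instrumental model. This is possible because the hidden string acts on the whole sample at once.

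Overlapping confounders are handled in the same way. Consider $Y\leftarrow X\to Z$, with one hidden parent for $X,Y$ and another for $X,Z$. Here the necessary and sufficient condition is $I(Y:Z|X)\le h(X)$.

### B. Exact bounds on causal influence

Ref. [1] bounds causal strength through two inequalities. In the instrumental DAG, $I(X:Y|U)\ge I(Y:Z)$. If an arrow $Z\to Y$ is added, then $I(Z:Y|XU)$ is at least the violation of (1). Both bounds are attained for every triple of strings admitted by the respective DAG.

**Corollary 6.** For any $X,Y,Z$ there is a $U$ with $I(U:Z)=0$ and $h(XY|ZU)=0$ such that

$$I(Z:Y|XU)=\max\{0,\ I(XY:Z)-h(X)\},\qquad I(X:Y|U)\le I(Y:Z).$$

*Proof.* Let $U=(m_1,m_2)$, where $m_1$ is a hash of $Y$ of size $h(Y|Z)$ and $m_2$ is a hash of $XY$ of size $h(X|YZ)$. Lemma 4 gives

$$h(U|Z)=h(XY|Z),\qquad h(U|X)=\min\{h(XY|Z),\ h(Y|X)\}.$$

We also have $h(U)\le h(XY|Z)$ and $h(U|XY)=0$. Hence $I(U:Z)=0$ and $h(XY|ZU)=0$. It follows that $I(Z:Y|XU)=h(Y|XU)=h(Y|X)-h(U|X)$, which is the stated value. Finally, $I(X:Y|U)\le h(Y|m_1)=I(Y:Z)$. ∎

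### C. Marginal cones without elimination

The algorithm of [1] projects the cone of polymatroids of defect zero onto the observed variables. The last part of Theorem 3 identifies its output.

**Corollary 7.** The marginal Shannon cone of a fork-free DAG is defined by the elementary inequalities on $V$ together with (6).

Principal extensions also preserve the closure of the entropy region [13]. The same proof therefore applies within that closure. Even with all non-Shannon inequalities on $V\cup E$ added, the projection is defined by (6) and the unconstrained information inequalities on $V$.

As an illustration, take the chain $Z\to X_1\to\dots\to X_4$, with one hidden parent of all the $X_l$. The bottleneck bounds $I(Z:X_l\cdots X_4)\le h(X_l)$ of [10] do not suffice. The set $Q=\{Z,X_2,X_4\}$ gives

$$I(Z:X_1X_2X_3X_4)\le h(X_1|X_3X_4)+h(X_3).$$

If $Z=X_2$ and $X_1=X_4$ are two independent fair bits and $X_3$ is constant, this inequality fails while those bounds hold.

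The exponentially long list (6) need not be searched. For a polymatroid,

$$r_v=\max_{J\subseteq T_v\setminus\{v\}}\Big[h(S_v|B_vS_J)-\sum_{w\in T_v\setminus(J\cup\{v\})}r_w\Big].$$

One direction is (8). For the other, take an optimal $Q\subseteq T_v$ containing $v$, and let $J=\bigcup_{w\in Q\setminus\{v\}}T_w$. The bracket is supermodular in $J$. Given the profile, $\Delta_G$ can thus be found by $|V|$ submodular minimizations.

## V. Limits of information-theoretic tests

A fork may be harmless if one of its hidden variables is superfluous. The triangle with an extra arrow $V_1\to V_2$ has a fork, yet it explains every triple: take $u_{13}=x_1$, and let $u_{23}$ be a shortest program for $x_3$ given $x_1$. A converse therefore needs a hypothesis.

Call an observed variable *isolated* if it has no observed parents and no children. Call $G$ *anchored* if every hidden variable $e$ is of one of two types:

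- **(A)** No child of $e$ has another hidden parent.
- **(B)** There is a nonempty set $W_e$ of isolated variables whose only common parent is $e$.

Every DAG in which no variable has two hidden parents is anchored. So is every common ancestor DAG in which no ancestor's set of children contains another's.

Moreover, *any* DAG becomes anchored if each hidden variable receives a proxy, that is, a new isolated child with no other parent. This neither creates nor removes forks, since the proxy of $e$ lies below every child of $e$ under $\preceq$.

**Theorem 8.** Let $G$ be anchored and have a fork. For all large $n$ there are tuples $x,x'$ of strings of length $O(n)$ whose profiles agree up to $O(\log n)$, while

$$\delta_G(x)=O(\log n),\qquad\delta_G(x')=\Omega(n).$$

Hence, for an anchored DAG, the profile decides compatibility if and only if there is no information fork.

We give the underlying Bell argument here, and embed it in an arbitrary fork in the supplemental material. Bell arguments for individual strings go back to Wolf [14], and the use of hidden sources as measurement settings to Fritz [15].

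Let $\mathbb F$ be the field with $q=2^n$ elements. Choose $s,t\in\mathbb F^3$ and $a\in\mathbb F$ with $K(s,t,a)\ge7n$. Define $b$ in one of two ways:

$$\text{linear: }\ a+b=s_1+t_1,\qquad\qquad\text{bilinear: }\ a+b=\langle s,t\rangle.\tag{10}$$

In both cases $K(s,t,a,b)=7n+O(\log n)$. Given the other three strings, each of $a,b$ is determined, and each of $s,t$ lies in a known affine plane of size $2^{2n}$. So any three of the four strings are jointly incompressible up to $O(\log n)$. The two quadruples therefore have the same profile.

**Lemma 9.** Take the bilinear quadruple. Let $\alpha,\beta,\omega$ be tuples of polynomial length, with $s$ a component of $\alpha$ and $t$ a component of $\beta$. Suppose that the three quantities

$$K(\alpha)+K(\beta)+K(\omega)-K(\alpha,\beta,\omega),\qquad K(a|\alpha,\omega),\qquad K(b|\beta,\omega,a)$$

are at most $\eta$. Then $n\le3\eta+O(\log n)$. The same holds with the two sides exchanged.

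*Proof.* Consider a game with uniform independent inputs $s,t\in\mathbb F^3$. One player answers $a=A(s)$, the other answers $b=B(t,a)$, and they win if $a+b=\langle s,t\rangle$.

We use the standard discrepancy estimate for inner products [16]. For a nontrivial additive character $\chi$, Cauchy–Schwarz and orthogonality give

$$\big|\mathbb E\,\chi(a+b+\langle s,t\rangle)\big|\le\sum_{a}\Big(\mathbb E_t\big|\mathbb E_s\,1_{A(s)=a}\,\chi(\langle s,t\rangle)\big|^2\Big)^{1/2}=\sum_a\sqrt{\frac{\Pr[A(s)=a]}{q^3}}\le\frac1q.$$

Averaging over all characters shows that the players win with probability at most $2/q$. By convexity, this remains true with shared and private randomness.

Now let $s,t,\alpha,\beta,\omega,a,b$ vary freely, and give each tuple the weight

$$\mu=2^{-6n-K(\alpha|s)-K(\beta|t)-K(\omega)-K(a|\alpha,\omega)-K(b|\beta,\omega,a)}.$$

By Kraft's inequality, $\mu$ is dominated by the law of a randomized strategy with shared randomness $\omega$. The winning tuples thus have total weight at most $2^{1-n}$. Restricted to them, $2^{n-1}\mu$ is a semimeasure that is lower semicomputable given $n$.

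The coding theorem [17], applied to our tuple, yields

$$K(\alpha,\beta,\omega)\le6n+K(\alpha|s)+K(\beta|t)+K(\omega)+2\eta-n+O(\log n).$$

Since $K(s)$ and $K(t)$ equal $3n+O(\log n)$, the first three terms on the right sum to $K(\alpha)+K(\beta)+O(\log n)$. The claim follows. ∎

## VI. Conclusions

For a fork-free DAG, information inequalities express the entire content of the algorithmic Markov condition. If they hold, hidden causes exist, and otherwise their violation is the defect of the best explanation. Among anchored DAGs, no others have this property.

We have not classified the DAGs that have a fork and are not anchored. It is also open how much of Theorem 3 survives when the mechanisms must run in polynomial time, since our hashes are decoded by exhaustive search.

## Supplemental Material

### Proof of Theorem 8

Fix a type for each hidden variable, and put $W_e=\emptyset$ for type (A). Let $i,j$ be a fork with common hidden parent $g$. By definition, there are two directed paths:

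- $P$ runs from a hidden variable $e$ to a parent of $i$ and avoids $\mathrm{pa}(j)$.
- $P'$ runs from a hidden variable $f$ to a parent of $j$ and avoids $\mathrm{pa}(i)$.

Thus $e\notin\mathrm{pa}(j)$, $f\notin\mathrm{pa}(i)$ and $g\notin\{e,f\}$. We allow $e=f$. If $e$ has type (A), then $e\notin\mathrm{pa}(i)$, so $P$ has a first observed vertex $p$. If $f$ has type (A), define $p'$ on $P'$ in the same way.

*The data.* Write $s$ on $W_e$ and on the observed vertices of $P$. Write $t$ on $W_f$ and on the observed vertices of $P'$. Write $a$ on $i$ and $b$ on $j$. Each observed string is the concatenation of what is written on its vertex.

The linear choice in (10) gives $x$, and the bilinear choice gives $x'$. Their profiles agree, because those of the quadruples do. Isolated variables have no children, so no parent of $i$ carries $t$ and no parent of $j$ carries $s$.

*The linear tuple.* Put $s$ into $u_e$ and $t$ into $u_f$, and set $u_g=a+s_1$. Leave the other hidden strings empty. The hidden strings are independent, and $s,t$ are copied along the arrows. Finally, $i$ computes $a=u_g+s_1$ and $j$ computes $b=u_g+t_1$. Hence $\delta_G(x)=O(\log n)$.

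*The bilinear tuple.* Let $u$ explain $x'$ with defect at most $d$, where $d\ge0$. We write $\approx$ and $\lesssim$ for relations that hold up to $O(d+\log n)$. A string is *simple* given another if its conditional complexity is $\approx0$.

By Lemma 5, we may assume that every observed string is simple given its parents. Then (2) shows that the hidden strings are mutually independent to this precision. We verify the hypotheses of Lemma 9 in three steps.

**Step 1.** After exchanging the two sides if necessary, $s$ is simple given $u_e$.

Suppose that $e$ has type (B). For each $v\in W_e$, the string $s$ is simple given $u_{U_v}$. For sets $F,F'$ of hidden variables, the polymatroidal axioms give

$$K(s|u_{F\cap F'})\lesssim K(s|u_F)+K(s|u_{F'})+I(u_F:u_{F'}|u_{F\cap F'}),$$

and the last term is $\approx0$. The sets $U_v$ with $v\in W_e$ intersect in $\{e\}$, so $s$ is simple given $u_e$. Likewise, $t$ is simple given $u_f$ if $f$ has type (B).

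If both have type (A), name the sides so that $p'$ is not a proper ancestor of $p$. Every vertex that carries a string is $p$, $p'$, or a descendant of one of them. The observed parents of $p$ therefore carry nothing. Its only hidden parent is $e$, and the claim follows.

**Step 2.** We define the information available to each side.

Let $\omega$ consist of all hidden strings except $u_e$ and $u_f$. Put $\alpha=(s,u_e)$ if $e\in\mathrm{pa}(i)$, and $\alpha=s$ otherwise. Put $\beta=(t,u_f)$ if $f\in\mathrm{pa}(j)$, and $\beta=t$ otherwise. If $e=f$, then $\alpha=s$ and $\beta=t$.

The string $a$ is simple given $(\alpha,\omega,b)$, and $b$ can be dropped from the condition unless $j\to i$. Similarly, $b$ is simple given $(\beta,\omega,a)$, and $a$ can be dropped unless $i\to j$. At most one of these arrows is present.

**Step 3.** The tuples $\alpha,\beta,\omega$ are independent.

Step 1 gives $I(\alpha:\omega)\approx0$. It remains to show that $I(\beta:\alpha\omega)\approx0$.

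If $f$ has type (B), then $\beta$ is simple given $u_f$. For $e\ne f$, the claim follows from independence of the hidden strings. For $e=f$, it follows from $I(st:\omega)\approx0$ and $I(s:t)\approx0$.

If $f$ has type (A), then $\beta=t$. The parents of $p'$ carry neither $t$ nor $b$. Let $a'=a$ if $i$ is a parent of $p'$, and let $a'$ be empty otherwise. Then $t$ is simple given $(u_f,s,a')$. If $a'=a$, then $i$ is an ancestor of $j$, so there is no arrow $j\to i$. In either case, $a'$ is simple given $(\alpha,\omega)$. Since $I(t:sa')\approx0$, we get

$$I(t:\alpha\omega)\lesssim I(t:\alpha\omega|sa')\lesssim I(u_f:\alpha\omega|sa')\lesssim I(u_f:\alpha\omega|s).$$

For $e\ne f$, the last term is $\lesssim I(u_f:u_e\omega)\approx0$. For $e=f$, it is $\lesssim I(u_es:\omega)\approx0$.

Lemma 9 now applies with $\eta=O(d+\log n)$ and gives $d=\Omega(n)$. ∎

### Proof of Lemma 2 for strings

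We follow the extractor argument of [6]. Let $y$ encode the strings in $S$, and let $c_1,\dots,c_k$ encode the possible conditions $A$. Here $k$ is a constant. Let $M=\mathrm{poly}(N)$ bound $r$ and all these lengths. Put $\varepsilon=1/(4k)$ and $D=\lceil(M+3)/\varepsilon^2\rceil$.

We need a map $F:\{0,1\}^{\le M}\times[D]\to\{0,1\}^r$ whose $\ell$-bit prefixes $F_\ell$, for $0\le\ell\le r$, have the following property. For every set $Y$ of $2^\ell$ strings and every $T\subseteq\{0,1\}^\ell$, at most a fraction $|T|2^{-\ell}+\varepsilon$ of $Y\times[D]$ is mapped into $T$.

By Hoeffding's inequality, a random map fails for a given pair $(Y,T)$ with probability at most $\exp(-2\varepsilon^2D2^\ell)$. There are at most $2^{(M+2)2^\ell}$ such pairs, and the sum of these bounds over $\ell$ is less than one. So a suitable map exists. Take the first one, which is computable from $M$ and $r$.

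Fix a condition $c$, and put $\kappa=K(y|c)$. Let $\ell=\min\{r,\kappa-\lceil C\log M\rceil\}$, where $C$ is a large constant. If $\ell<0$, then $\kappa=O(\log M)$ and this condition can be ignored.

At most $2^\kappa$ strings $y'$ of length at most $M$ satisfy $K(y'|c)\le\kappa$. Call a value of $F_\ell$ *heavy* if more than $2^{\kappa-\ell}D/\varepsilon$ pairs $(y',\rho)$ with such $y'$ map to it. At most $\varepsilon2^\ell$ values are heavy.

Call a string *bad* if more than $2\varepsilon D$ seeds $\rho$ send it to a heavy value. By the choice of $F$, fewer than $2^\ell$ strings are bad. They can be enumerated from $c,M,r,\kappa,\ell$, so each has complexity at most $\ell+O(\log M)<\kappa$ given $c$. Thus $y$ is not bad.

The $k$ conditions together exclude at most $D/2$ seeds. Choose a remaining seed $\rho$, and set $m=F(y,\rho)$. Then $K(m|y)=O(\log M)$. For each condition $c$, the string $y$ is specified by its index among the enumerated preimages of a value that is not heavy. Hence

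$$K(y|m,c)\le\max\{0,\kappa-r\}+O(\log M).$$

It follows that $K(m|c)\ge\min\{r,\kappa\}-O(\log M)$. The reverse inequality holds because $m$ has length $r$ and $K(m|y)=O(\log M)$. ∎
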